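\documentclass[11pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{url}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\md}{\,{\rm d}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{remark}[proposition]{Remark}

\title{A Pathwise Proof for a Two-Period Reinsurance Problem with a Terminal Distribution Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the two-period proportional reinsurance problem of Colaneri, Eisenberg and Salterini. The surplus is a diffusion started at zero, the reinsurer's safety loading is at least that of the insurer, and ruin is checked at the end of each of two equally long periods. Their main result says that, given two distinct deterministic retention levels, using the larger one first yields a strictly smaller ruin probability.

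First, we prove this in a few lines and without computing any probability: on every path on which the increasing order survives, the decreasing order survives too.

Second, and separately, we show that the restriction to deterministic levels cannot be removed. If the two loadings are close, there is a normal target distribution for which a random retention level in the second period does strictly better than both deterministic strategies.

\bigskip
\noindent{\bf Keywords}: reinsurance, ruin probability, distributional constraints, pathwise comparison.

\medskip
\noindent{\bf 2020 MSC}: 91G05, 91B05, 60E15
\end{abstract}

\section{Introduction}
This paper concerns the order in which an insurer should use two retention levels when the distribution of the terminal surplus is prescribed. Minimising the ruin probability by reinsurance is a classical problem, see Schmidli \cite{Sch} for continuous adjustments and Dickson and Waters \cite{DW} for yearly ones. Constraints at a terminal date are studied, for instance, by Avanzi et al.\ \cite{ALS} and Acciaio et al.\ \cite{AGMP}.

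Colaneri, Eisenberg and Salterini \cite{CES} require the terminal surplus to be normal with a given mean and variance. In their reinsurance model the initial capital is zero, the retention level is chosen at times $0$ and $T/2$, and ruin is checked at $T/2$ and $T$. For deterministic strategies the constraint fixes the two levels up to their order. The main result, \cite[Proposition 4.4]{CES}, states that the larger level should come first. Its proof decomposes the intermediate surplus with respect to the terminal one and writes both survival probabilities as integrals. It then distinguishes two cases, the harder of which is treated by varying the insurer's safety loading. We are not aware of another published proof. All our references to \cite{CES} are to the arXiv version, and we do not consider its dividend problems.

Since reinsurance changes the volatility, a comparison of paths is regarded in \cite{CES} as unavailable. Our observation is that, although the surplus paths are not ordered, the \emph{survival events} are nested. The only tool is the two-term rearrangement inequality \cite[Chapter X]{HLP}, which is one line of algebra and is written out below. The resulting proof covers all parameters at once. One could also treat the survival probabilities as bivariate normal orthant probabilities and apply a strict form of Slepian's inequality \cite{Sle}. Our argument needs no such comparison theorem, nor even the equality of the two terminal distributions.

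It is also asserted in \cite[Lemma 4.2]{CES} that every admissible strategy is deterministic, which would make the decreasing order optimal among all adapted two-period strategies. We do not use this lemma. In fact, we show by an example that both the lemma and this consequence fail for some parameters. Without drift, the existence of a random retention level producing a normal sum is known from de Meyer et al.\ \cite[Section 6]{MRVY} and, in a stronger form, from the counterexample to Cantelli's conjecture by Kleptsyn and Kurtzmann \cite{KK}. Those constructions use stopping times. Ours is a direct one that allows for the drift.

The paper is organised as follows. Section \ref{sec:main} contains the model and the complete proof of the main result. The example, on which that proof does not depend, is given in Section \ref{sec:random}. Section \ref{sec:conclusion} concludes.

\section{Reinsurance Under a Terminal Distribution Constraint}\label{sec:main}
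Let $W$ be a Brownian motion on $[0,T]$ with its usual filtration $(\mF_t)$. We write $\lambda>0$ for the claim intensity and $\mu,\mu_2>0$ for the first two moments of a claim. The safety loadings $\eta$ of the insurer and $\theta$ of the reinsurer satisfy $0<\eta\le\theta$. As in \cite{CES}, a retention process $\mathbf b=(b_s)$ with values in $[0,1]$ produces the net surplus
\[
\bar X^{\mathbf b}_t=\lambda\mu\int_0^t\big(\theta b_s-(\theta-\eta)\big)\md s+\sqrt{\lambda\mu_2}\int_0^t b_s\md W_s\;.
\]

\subsection{Strategies in a 2-period model}
A two-period strategy is a pair $\mathbf b=(b_0,b_1)$. The constant level $b_0$ applies up to time $T/2$, and the $\mF_{T/2}$-measurable level $b_1$ applies afterwards. Put
\[
\sigma=\sqrt{\lambda\mu_2T/2}\;,\qquad a=\frac{\lambda\mu\theta T}{2\sigma}>0\;,\qquad k=\frac{\lambda\mu(\theta-\eta)T}{2\sigma}\ge0\;,
\]
and introduce the independent $N(a,1)$ variables
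\[
U=a+\frac{W_{T/2}}{\sqrt{T/2}}\;,\qquad V=a+\frac{W_T-W_{T/2}}{\sqrt{T/2}}\;.
\]
Then
\begin{equation}\label{eq:surplus}
\bar X^{\mathbf b}_{T/2}=\sigma(b_0U-k)\;,\qquad \bar X^{\mathbf b}_T=\sigma(b_0U+b_1V-2k)\;.
\end{equation}
Given a target $M,\delta>0$, the strategy is \emph{admissible} if $\bar X^{\mathbf b}_T\sim N(MT,\delta^2T)$. By \eqref{eq:surplus}, a deterministic pair in $[0,1]^2$ is admissible if and only if
\begin{equation}\label{eq:admissible}
b_0+b_1=2\,\frac{M+\lambda\mu(\theta-\eta)}{\lambda\mu\theta}\;,\qquad b_0^2+b_1^2=\frac{2\delta^2}{\lambda\mu_2}\;.
\end{equation}
These equations determine the sum and the product of the two levels, and hence the levels themselves up to their order.

\subsection{Comparing the ruin probabilities}
The survival probability of a strategy is
\[
p(b_0,b_1):=\mP\big[\bar X^{\mathbf b}_{T/2}>0,\ \bar X^{\mathbf b}_T>0\big]=\mP\big[b_0U>k,\ b_0U+b_1V>2k\big]\;.
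\]
The following is the main result, \cite[Proposition 4.4]{CES}.

\begin{proposition}\label{prop:main}
Let $0\le b_0<b_1\le1$ be deterministic. Then $p(b_1,b_0)>p(b_0,b_1)$.
\end{proposition}

\begin{proof}
Suppose that $(b_0,b_1)$ survives, that is, $b_0U>k$ and $b_0U+b_1V>2k$. As $k\ge0$, we have $U>0$, and so $b_1U>b_0U>k$. Moreover,
\begin{itemize}
\item if $V\ge U$, then $b_1U+b_0V\ge b_1U+b_0U>2k$;
\item if $V<U$, then $b_1U+b_0V=b_0U+b_1V+(b_1-b_0)(U-V)>2k$.
\end{itemize}
Hence $(b_1,b_0)$ survives on the same path.

On the other hand, only $(b_1,b_0)$ survives when $(U,V)$ lies in the open set
\[
\{(u,v):\ b_1u>k,\ \ b_0u+b_1v<2k<b_1u+b_0v\}\;.
\]
This set contains $(t,-t)$ for large $t$. It therefore has positive probability, because $(U,V)$ has a positive density.
\end{proof}

Together with \eqref{eq:admissible}, this solves the optimisation problem.

\begin{corollary}\label{cor:main}
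If \eqref{eq:admissible} has a solution in $[0,1]^2$, then the solution with the larger level first is the unique minimiser of the ruin probability among the deterministic admissible strategies.
\end{corollary}

\begin{remark}
The inclusion of the survival events uses nothing about the distribution of $(U,V)$. In the Cram\'er--Lundberg model itself, \eqref{eq:surplus} holds with $\sigma U$ and $\sigma V$ replaced by $(1+\theta)\lambda\mu T/2$ minus the aggregate claims of the first and the second period, respectively. The weak inequality $p(b_1,b_0)\ge p(b_0,b_1)$ therefore holds in that model too, for every claim size distribution with mean $\mu$.
\end{remark}

\section{Random Retention Levels}\label{sec:random}
We now explain why Corollary \ref{cor:main} is stated for deterministic strategies. The proof of \cite[Lemma 4.2]{CES} factorises a moment generating function as if $b_1$ were independent of $W_{T/2}$. The next result shows that this step cannot be repaired.

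\begin{proposition}\label{prop:random}
Fix $\lambda,\mu,\mu_2,\theta,T>0$. For every $\eta<\theta$ sufficiently close to $\theta$, there is a target $M,\delta>0$ with two deterministic admissible strategies, and with a non-deterministic admissible strategy whose survival probability is strictly larger than both of theirs.
\end{proposition}

\begin{proof}
Note that $a$, $U$ and $V$ do not depend on $\eta$. We shall find constants $0<b_0<b_1$ and a bounded $\mF_{T/2}$-measurable $B>0$ such that $U+BV$ and $b_1U+b_0V$ have the same law and
\begin{equation}\label{eq:goal}
\mP[U\le0<U+BV]<\mP[U\le 0<b_1U+b_0V]\;.
\end{equation}
This suffices. Indeed, choose $c>0$ such that $c,cB,cb_1\le1$. By \eqref{eq:surplus}, the strategies $(c,cB)$ and $(cb_1,cb_0)$ have the same normal terminal law, whose mean is positive for small $k$. For $k=0$, \eqref{eq:goal} says that $p(c,cB)>p(cb_1,cb_0)$. The laws of $U$ and $U+BV$ have no atoms, so both sides are continuous in $k$ and the inequality persists for small $k>0$. Finally, $p(cb_1,cb_0)>p(cb_0,cb_1)$ by Proposition \ref{prop:main}, and $B$ is not constant by Corollary \ref{cor:main}.

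\medskip\noindent
\emph{Step 1: construction of $B$.} Let $f(\cdot\,;m,v)$ be the $N(m,v)$ density, let $h=1/(1+a^2)$ and $L=1+h<2$, and let $\eps>0$ be small. For $s\in[0,L]$ define $\chi(s)=\min\{1,(L-s)/h\}$ and
\begin{gather*}
m_s=a-a\eps\int_0^s(1-\chi(r))\md r\;,\qquad v_s=1-2\eps^2\int_0^s r(1-\chi(r))\md r\;,\\
G_s(y)=f(y;m_s,v_s)\;,\qquad H_s(y)=f(y;-as,5-s^2)\;.
\end{gather*}
A Gaussian integration gives
\[
J(s):=\mE[V^+H_s(-sV)]=\frac{a\Phi(a/\tau)+\tau\varphi(a/\tau)}{\sqrt{10\pi}}\;,\qquad \tau=\sqrt{1-s^2/5}\;,
\]
where $\Phi$ and $\varphi$ are the standard normal distribution function and density. The right-hand side is even, analytic and non-constant on $(-\sqrt5,\sqrt5)$, so $J''$ does not vanish identically on $(1,L)$. Choose a smooth $\rho$ with compact support in $(1,L)$ and $\int\rho J''<0$. Then $\psi=\rho''$ satisfies
\begin{equation}\label{eq:psi}
\int_0^L\psi(s)\md s=\int_0^L s\,\psi(s)\md s=0\;,\qquad \int_0^L\psi(s)J(s)\md s<0\;.
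\end{equation}
Set
\[
F_s(y)=\chi(s)G_s(y)+\psi(s)H_s(y/\eps)\;.
\]
For $s\le1$ this is the density of $U$, while $F_L=0$. We check that $F_s(y)$ is non-increasing in $s\in(1,L)$. With $z=(y-m_s)/v_s$, we have for small $\eps$
\[
\partial_s\log G_s(y)=(1-\chi(s))\Big(-a\eps z-s\eps^2z^2+\frac{s\eps^2}{v_s}\Big)\le\frac{a^2}4+\frac{2\eps^2}{v_s}\le a^2\;.
\]
Hence $\partial_s(\chi G_s)\le(a^2-1/h)G_s=-G_s$. Next, there is a constant $C$, independent of $y$, of $s\in[1,L]$ and of small $\eps$, such that
\[
G_s(y)\ge C^{-1}e^{-2y^2}\;,\qquad H_s(y)+|\partial_sH_s(y)|\le Ce^{-y^2/10}\;.
\]
After multiplying $\psi$ by a positive constant, we may assume that $|\psi|,|\psi'|\le C^{-2}$. If also $\eps^2\le1/20$, then $|\partial_s(\psi(s)H_s(y/\eps))|\le G_s(y)$, and so $\partial_sF_s(y)\le0$.

Consequently, there is a random variable $S\in[1,L]$ with $\mP[S>s\mid U]=F_s(U)/F_0(U)$. It can be taken $\mF_{T/2}$-measurable, by applying a conditional quantile transform to the normal variable $2W_{T/4}-W_{T/2}$, which is independent of $U$. We put $B=\eps S$. For the two functions $g$ used below, Fubini's theorem gives
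\begin{equation}\label{eq:fubini}
\mE[g(U,S)]=\mE[g(U,0)]+\int_0^L\!\!\int_\R\partial_sg(y,s)F_s(y)\md y\md s\;.
\end{equation}

\medskip\noindent
\emph{Step 2: the terminal law.} Fix $\zeta\in\R$, put $q(s)=a\eps\zeta+s\eps^2\zeta^2$, and take
\[
g(y,s)=\mE\big[e^{\zeta(y+\eps sV)}\big]=\exp\Big(\zeta y+\int_0^sq\Big)\;.
\]
Then $\partial_sg=qg$, and the definitions of $G_s$ and $H_s$ yield
\[
\int_\R g(y,s)G_s(y)\md y=e^{a\zeta+\zeta^2/2+\int_0^s\chi q}\;,\qquad \int_\R g(y,s)H_s(y/\eps)\md y=\eps\, e^{5\eps^2\zeta^2/2}\;.
\]
The second integral does not depend on $s$, and $\int_0^L\psi q=0$ by \eqref{eq:psi}. Since $V$ is independent of $(U,S)$, formula \eqref{eq:fubini} becomes
\[
\mE\big[e^{\zeta(U+BV)}\big]=e^{a\zeta+\zeta^2/2}\Big(1+\int_0^L\chi(s)q(s)e^{\int_0^s\chi q}\md s\Big)=e^{a\zeta+\zeta^2/2+\int_0^L\chi q}\;.
\]
Thus $U+BV\sim N\big(a(1+\eps\kappa),1+\eps^2\kappa_2\big)$, where $\kappa=\int_0^L\chi(s)\md s$ and $\kappa_2=2\int_0^Ls\chi(s)\md s$. This is also the law of $b_1U+b_0V$ if $b_0+b_1=1+\eps\kappa$ and $b_0^2+b_1^2=1+\eps^2\kappa_2$. For small $\eps$, these equations have a solution with
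\[
b_0=\eps\kappa+O(\eps^2)\;,\qquad b_1=1+O(\eps^2)\;.
\]

\medskip\noindent
\emph{Step 3: proof of \eqref{eq:goal}.} Take $g(y,s)=\mathbf 1_{\{y<0\}}\mP[y+\eps sV>0]$ in \eqref{eq:fubini} and substitute $y=-\eps sx$. This gives
\[
\frac1\eps\,\mP[U\le0<U+BV]=\int_0^L\mE\big[V^+F_s(-\eps sV)\big]\md s\ \longrightarrow\ \kappa\,\varphi(a)\,\mE[V^+]+\int_0^L\psi J
\]
as $\eps\to0$, by dominated convergence. In the same way,
\[
\frac1\eps\,\mP[U\le0<b_1U+b_0V]=\frac1\eps\,\mP\Big[-\frac{b_0}{b_1}V<U\le0\Big]\ \longrightarrow\ \kappa\,\varphi(a)\,\mE[V^+]\;.
\]
By \eqref{eq:psi}, the first limit is strictly smaller than the second. Hence \eqref{eq:goal} holds for small $\eps$.
\end{proof}

The retention levels in this example are bounded away from zero, uniformly in $\eta$. For $\eta$ close to $\theta$ they therefore leave the insurer a positive premium rate, as required in \cite{CES}.

\section{Conclusions}\label{sec:conclusion}
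In the two-period model with zero initial capital and $\eta\le\theta$, the advantage of using the larger of two deterministic retention levels first is a pathwise fact. The normal distribution enters the comparison only to make the inequality strict. The terminal constraint does not, however, force admissible strategies to be deterministic, and random ones can do better when the loadings are close. We have not determined the optimal adapted strategy, and we make no claim about positive initial capital or about more than two periods.

\begin{thebibliography}{99}
\bibitem{AGMP} B.~Acciaio, B.~Garcia Flores, A.~Marini and G.~Pammer. Dynamic reinsurance via martingale transport. arXiv:2601.10375, 2026.

\bibitem{ALS} B.~Avanzi, H.~Lau and M.~Steffensen. Optimal reinsurance design under solvency constraints. \emph{Scandinavian Actuarial Journal}, 2024(4):383--416, 2024.

\bibitem{CES} K.~Colaneri, J.~Eisenberg and B.~Salterini. Some optimisation problems in insurance with a terminal distribution constraint. arXiv:2206.04680, 2022. Journal version: \emph{Scandinavian Actuarial Journal}, 2023(7):655--678, 2023.

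\bibitem{MRVY} B.~de Meyer, B.~Roynette, P.~Vallois and M.~Yor. On independent times and positions for Brownian motions. \emph{Revista Matem\'atica Iberoamericana}, 18(3):541--586, 2002.

\bibitem{DW} D.~C.~M.~Dickson and H.~R.~Waters. Optimal dynamic reinsurance. \emph{ASTIN Bulletin}, 36(2):415--432, 2006.

\bibitem{HLP} G.~H.~Hardy, J.~E.~Littlewood and G.~P\'olya. \emph{Inequalities}. Cambridge University Press, second edition, 1952.

\bibitem{KK} V.~Kleptsyn and A.~Kurtzmann. A counterexample to the Cantelli conjecture through the Skorokhod embedding problem. \emph{The Annals of Probability}, 43(5):2250--2281, 2015.

\bibitem{Sch} H.~Schmidli. On minimizing the ruin probability by investment and reinsurance. \emph{The Annals of Applied Probability}, 12(3):890--907, 2002.

\bibitem{Sle} D.~Slepian. The one-sided barrier problem for Gaussian noise. \emph{Bell System Technical Journal}, 41(2):463--501, 1962.
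\end{thebibliography}

\end{document}
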